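# A Unified Transfer Principle from Generative Models to Offline Reinforcement Learning under Model Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of robust reinforcement learning (RL) is usually derived one uncertainty set at a time, and twice for each set: with a generative model, and with a partially covering offline dataset. We show that the first problem determines the second. We consider tabular $(s,a)$-rectangular robust MDPs with total reward at most one, in which the next state is a known, possibly randomized, function of an uncertain outcome. For every uncertainty set, the minimax offline sample size in episodes of length $H$ is

$$\Lambda\cdot\sup_{1\le h\le H,\ 0<p\le1}\ \frac{H}{ph}\,n_{\rm gen}(\epsilon/p,h).$$

Here $\Lambda$ is a single-policy coverage coefficient, and $n_{\rm gen}(\epsilon,h)$ is the minimax number of generative-model samples per state-action pair and step. The formula holds up to logarithmic factors in sample size and accuracy, once $\Lambda$ and the number of states exceed a constant times $\sqrt H$. For $f$-divergence and optimal transport balls with unrestricted nominal laws, it reduces to $\Lambda\,n_{\rm gen}(\epsilon,H)$. This special case also holds in discounted MDPs, with size threshold $H^{3/2}$. For a large KL ball whose nonzero nominal probabilities are bounded below, partial coverage costs a further factor $H/\epsilon$.

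## 1 Introduction

An agent trained offline and deployed elsewhere faces two difficulties. Its data cover only part of the state-action space, and the deployment dynamics may differ from those that produced the data. The usual remedy for the first is a penalty on rarely seen actions [2, 3]. The usual remedy for the second is a robust MDP [4, 5].

Wang, Sun and Zou [1] proposed a single principle of pessimism for both. They add a count-dependent term to the radius of the uncertainty set, and for total variation they make it proportional to $1/N(s,a)$. Their total variation, $\chi^2$ and KL results still need three designs and three analyses. Other work also proceeds set by set, both offline [6, 7] and with a generative model [8, 9, 10].

This leaves open the question behind a unified principle: *is there one rule for the cost of partial coverage, whatever the model of mismatch?* We give such a rule for robust MDPs with known outcome-to-state links (Section 2). Our contributions are as follows.

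**A transfer formula for every uncertainty set.** In the episodic setting, we prove the formula in the abstract under the size condition stated there. We assume no convexity, continuity, duality or metric structure of the uncertainty set. The formula captures the horizon dependence up to logarithms, and it has no separate burn-in term.

**One test and one penalty.** Both episodic sample complexities are governed by a one-step hypothesis test that involves no MDP. Given this test, a penalty inversely proportional to the visit count is minimax optimal up to logarithms. Conversely, every hard instance of the test can be embedded in a hard MDP.

**Two extremes.** For $f$-divergence and transport balls with unrestricted nominal laws, partial coverage costs only the coverage coefficient. For a large KL ball whose nonzero nominal probabilities are bounded below, it costs a further factor $H/\epsilon$. Both statements also hold in the discounted setting of [1], under the larger size condition.

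## 2 Preliminaries

### 2.1 Uncertainty Model

An *uncertainty model* consists of a finite outcome space $\mathcal O$, a nonempty set $\mathcal N\subseteq\Delta(\mathcal O)$ of admissible nominal laws, and a nonempty compact set $\mathcal U(P)\subseteq\Delta(\mathcal O)$ for each $P\in\mathcal N$. For $W\in\mathbb R^{\mathcal O}$, let $QW=\sum_oQ(o)W(o)$ and

$$\sigma_P(W)=\min_{Q\in\mathcal U(P)}QW.$$

The map $\sigma_P$ is monotone and positively homogeneous, and it commutes with adding constants. Functions of vectors are applied entrywise.

### 2.2 Distributionally Robust MDP

An *episodic* instance has $S$ states, $A$ actions, horizon $H$ and initial distribution $\rho$. Write $z=(t,s,a)$. At $z$ an outcome $o$ is drawn, and the next state is drawn from a *link* $K_z(\cdot\mid o)$. The outcome has law $P_z\in\mathcal N$ during data collection and some law $Q_z\in\mathcal U(P_z)$ at deployment.

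This is the disturbance form of stochastic control. Taking $\mathcal O$ to be the state space and each link to be the identity gives the transition model of [1].

The rewards $r_z=r_t(s,a)$ and terminal rewards $r_{H+1}(s)$ are nonnegative, with $\sum_{t\le H+1}\max r_t\le1$. The usual rewards in $[0,1]$ fit this convention after division by $H$. Let $(K_zV)(o)=\sum_{s'}K_z(s'\mid o)V(s')$. A possibly randomized Markov policy has robust value

$$V^\pi_t(s)=\sum_a\pi_t(a\mid s)\big[r_z+\sigma_{P_z}(K_zV^\pi_{t+1})\big],\qquad V^\pi_{H+1}=r_{H+1}.$$

We write $V^\pi(\rho)=\rho V_1^\pi$.

In a *discounted* instance, $z=(s,a)$ and $\gamma=1-1/H$ for an integer $H\ge2$. Rewards lie in $[0,1/H]$, policies are stationary, and $\gamma K_z$ replaces $K_z$ in the Bellman equation.

## 3 Problem Formulation

The learner knows everything about the instance except the laws $P_z$. A *generative model* supplies $n$ independent outcomes from each $P_z$. An *offline dataset* contains, independently for each $t$, $N$ i.i.d. state-action pairs from an unknown distribution $\mu_t$, each with an outcome. In the discounted case it contains $N$ pairs in total from one distribution $\mu$. Let $N(z)$ be the count of $z$.

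Define the coverage coefficient

$$\Lambda(\pi)=\sup_{Q_z\in\mathcal U(P_z)}\ \frac1H\,\mathbb E^{\pi,Q}\sum_t\frac1{\mu_t(s_t,a_t)}.$$

In the discounted case, sums along a trajectory always carry weights $\gamma^{t-1}$.

**Assumption 1.** Some deterministic optimal policy $\pi^*$ satisfies $\Lambda(\pi^*)\le\Lambda$.

Uniform sampling gives $\Lambda=SA$. The robust clipped concentrability $C^{\pi^*}$ of [1, 6] is the supremum of $\min\{d(s,a),1/S\}/\mu(s,a)$ over all pairs and all occupancies $d$ of $\pi^*$ under admissible $Q$. In episodes it is taken step by step. Since $d/\min\{d,1/S\}\le1+Sd$,

$$\Lambda(\pi^*)\le2SC^{\pi^*}.\tag{1}$$

Fix the uncertainty model, $S$ and $A$. Let $n_{\rm gen}(\epsilon,H)\in\{0,1,\dots,\infty\}$ be the least $n$ for which some learner achieves $V^{\pi^*}(\rho)-V^{\hat\pi}(\rho)\le\epsilon$ with probability at least $3/4$ on every instance. Define $N_{\rm off}(\epsilon,H,\Lambda)$ in the same way, over instances and data distributions satisfying Assumption 1. Both vanish for $\epsilon\ge1$.

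Our lower bounds use the following size condition, where $c_0$ is an absolute constant:

$$A\ge2,\qquad\min\{S,\Lambda\}\ge\begin{cases}c_0\sqrt H&\text{(episodic)},\\c_0H^{3/2}&\text{(discounted)}.\end{cases}\tag{2}$$

## 4 Framework Design and Main Results

Estimating every backup to accuracy $\epsilon/H$ is wasteful, because errors proportional to the local second moment add up to little along a trajectory. We build this tolerance into a test.

**Definition 1.** For $X\in[-1,1]^{\mathcal O}$, $\eta\in(0,1/4]$ and $\theta>0$, let

$$\mathcal G=\{P\in\mathcal N:\sigma_P(X-\eta X^2)\ge\theta\},\qquad\mathcal B=\{P\in\mathcal N:\sigma_P(X+\eta X^2)\le-\theta\}.$$

A test sees $X$ and i.i.d. samples from $P$. For every $X$, it must accept with probability at least $3/4$ on $\mathcal G$ and at most $1/4$ on $\mathcal B$. Let $m(\eta,\theta)$ be the least sufficient sample size. Let $m^\uparrow(\eta,\theta)$ be the same quantity for *monotone* tests, whose acceptance probability on each sample is nondecreasing in $X$. Set

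$$\lambda^*(\eta,H)=\sup_{\theta\ge\eta/H}\frac{\theta H}{\eta}\,m(\eta,\theta),$$

and define $\lambda^\uparrow$ likewise from $m^\uparrow$.

The function $m$ is nonincreasing in both arguments. Both $m$ and $m^\uparrow$ vanish for $\theta>1$.

---

**Algorithm 1** Test-Based Robust Value Iteration

**Input:** the dataset and parameters $\eta,\lambda,k$.

1. Split the samples at $z$ into $k$ batches of size $n_z=\lfloor N(z)/k\rfloor$. Set
$$\theta_z=\frac\eta H\Big(1+\frac{\lambda}{n_z+1}\Big).$$
2. For $W\in[0,1]^{\mathcal O}$, let $c_z(W)$ be the largest positive multiple $c$ of $\theta_z$ such that $c\le\max W$ and the $(\eta,\theta_z)$-test accepts $X=W-c$ on more than half of the batches. If there is none, set $c_z(W)=0$. Each batch uses one fixed uniform seed, which it compares with the acceptance probability.
3. Use the update
$$V(s)\leftarrow\max_a\big(r_z+c_z(K_zV)-2\theta_z\big)_+,$$
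rounded down to a multiple of $\eta/H$.
4. In the episodic case, update backward from $r_{H+1}$. In the discounted case, use monotone tests and $\gamma K_z$, and iterate from the largest grid vector in $[0,1]^S$ until nothing changes.

**Output:** a policy $\hat\pi$ attaining the maximum in step 3 at the final values $\hat V$.

---

If $\lambda\ge\lambda^*$, then $m(\eta,\theta_z)\le\lambda\eta/(\theta_zH)<n_z+1$, so each batch is large enough. The same holds for $m^\uparrow$ if $\lambda\ge\lambda^\uparrow$.

### 4.1 Upper Bound

**Theorem 1.** *Let $\eta\in(0,1/4]$, $\delta\in(0,1)$ and $k=\lceil8\log(3SAH^2/(\eta^2\delta))\rceil$. Take a finite $\lambda\ge\lambda^*(\eta,H)$ in the episodic case, or a finite $\lambda\ge\lambda^\uparrow(\eta,H)$ in the discounted case. With probability at least $1-\delta$, every policy $\pi$ satisfies*

$$V^\pi(\rho)-V^{\hat\pi}(\rho)\le12\eta\Big(1+\frac{k\lambda\Lambda(\pi)}N\Big),$$

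*where the last fraction is read as zero if $\lambda=0$. Moreover, with $\delta=1/4$, we have $n_{\rm gen}(12\eta,H)\le k\,m(\eta,\eta/H)$. In the discounted case $m^\uparrow$ replaces $m$.*

**Remark 1.** Without mismatch, every $P\in\mathcal G\cup\mathcal B$ has $(PX)^2\ge4\eta\theta\,PX^2$. Chebyshev's inequality for the empirical mean gives $m^\uparrow\le\lceil1/(\eta\theta)\rceil$, so $\lambda^\uparrow\le2H/\eta^2$. On the usual reward scale, this recovers the rate $\tilde O(SC^{\pi^*}(1-\gamma)^{-3}\epsilon^{-2})$ of [3] without estimating a variance.

### 4.2 Lower Bound

**Theorem 2.** *There is an absolute constant $c_1>0$ for which the following holds for every uncertainty model, in both settings, under (2). Let $\eta\in(0,1/4]$, $\theta\in[\eta/H,1]$, $\epsilon=c_1\eta/\log(eH)$ and $k_0=\lceil8\log(4H/\eta)\rceil$. Then*

$$n_{\rm gen}(\epsilon,H)\ge\frac{m(\eta,\theta)}{k_0},\qquad N_{\rm off}(\epsilon,H,\Lambda)\ge\Lambda\,\frac{\theta H}\eta\,\frac{m(\eta,\theta)}{64k_0}.$$

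*If Assumption 1 is replaced by $C^{\pi^*}\le C$, with $C\ge2$, then $N\ge SC\,m(\eta,\theta)/(32k_0)$ is necessary.*

The hard MDP is a random walk whose increments are multiples of $X$. The difficulty is that nothing is known about $\mathcal U$, so the worst-case kernels cannot be computed. Instead, we smooth the walk until its value function has curvature much smaller than $\eta$. The quadratic slack in Definition 1 then absorbs that curvature.

### 4.3 The Transfer Formula

Define

$$\mathcal E(\epsilon,H)=\sup_{h\in\{1,\dots,H\},\ p\in(0,1]}\frac H{ph}\,n_{\rm gen}(\epsilon/p,h).$$

Below, $c_2$ is a sufficiently large absolute constant, $L=c_2\log(eH)$ and $\iota=\log(2SAH/\epsilon)$.

**Theorem 3.** *In the episodic setting under (2), every uncertainty model and every $\epsilon\in(0,1)$ satisfy*

$$\frac{\Lambda\,\mathcal E(L\epsilon,H)}{c_2\iota^2}\ \le\ N_{\rm off}(\epsilon,H,\Lambda)\ \le\ c_2\iota^2\,\Lambda\,\mathcal E(\epsilon/L,H).$$

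**Remark 2.** Consider a stretch of $h$ steps that is reached with probability $p$. It must be solved to accuracy $\epsilon/p$. It takes up a fraction $ph/H$ of the comparator's time, so the dataset may undersample it by that factor. The theorem says that such stretches account for the whole cost of partial coverage.

**Corollary 1.** *In the setting of Theorem 3, suppose $n_{\rm gen}(\epsilon',h)\le\Gamma h^a(\epsilon')^{-b}$ for all $h\le H$ and $\epsilon'\ge\epsilon/L$, where $a,b\ge1$. Then $N_{\rm off}(\epsilon,H,\Lambda)\le c_2\iota^2\Lambda\Gamma H^a(L/\epsilon)^b$.*

Indeed, the resulting bound on each term of $\mathcal E$ is largest at $h=H$ and $p=1$.

### 4.4 Divergence and Transport Balls

Let $\mathcal U(P)=\{Q:D(Q,P)\le R\}$ with $R>0$. We allow two kinds of $D$.

- **$f$-divergences.** Here $D(Q,P)=\sum_oP(o)f(Q(o)/P(o))$, where $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $f(1)=0$. A term with $P(o)=0$ equals $Q(o)f_\infty$, where $f_\infty=\lim_{u\to\infty}f(u)/u$ and $0\cdot\infty=0$.
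- **Optimal transport costs.** The ground cost is any nonnegative function that vanishes on the diagonal.

These include the total variation, $\chi^2$, KL, Hellinger and Wasserstein balls.

**Theorem 4.** *Consider any such ball with $\mathcal N=\Delta(\mathcal O)$. Under (2), in both the episodic and discounted settings, every $\epsilon\in(0,1)$ satisfies*

$$\frac{\Lambda\,n_{\rm gen}(L\epsilon,H)}{c_2\iota^3}\ \le\ N_{\rm off}(\epsilon,H,\Lambda)\ \le\ c_2\iota^3\Lambda\,n_{\rm gen}(\epsilon/L,H).$$

*Under $C^{\pi^*}\le C$ with $C\ge2$, the same holds with $SC$ in place of $\Lambda$. Algorithm 1, with a suitable $\lambda$, attains the upper bound using the plug-in test $\mathbf 1\{\sigma_{\hat P}(X)\ge0\}$, where $\hat P$ is the empirical law of a batch.*

**Remark 3.** The constants do not depend on $D$, $R$ or $|\mathcal O|$. With the plug-in test, $c_z(W)$ is a rounded median of $k$ empirical robust backups. The algorithm therefore needs only polynomially many standard robust backups.

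Restricting the nominal laws can change the conclusion.

**Theorem 5.** *Let $|\mathcal O|\ge2$ and $0<p_{\min}\le1/2$. Let $\mathcal N$ consist of the laws whose nonzero entries are at least $p_{\min}$, and let $\mathcal U$ be the KL ball of radius $R\ge\log(1/p_{\min})$. Under (2), in both settings, for $0<\epsilon\le c_1/(4\log(eH))$,*

$$n_{\rm gen}(\epsilon,H)=\tilde\Theta\Big(\frac1{p_{\min}}\Big),\qquad N_{\rm off}(\epsilon,H,\Lambda)=\tilde\Theta\Big(\frac{\Lambda H}{\epsilon\,p_{\min}}\Big),$$

*where $\tilde\Theta$ hides absolute constants and powers of $\iota$.*

**Remark 4.** The generative rate is known for standard robust MDPs [10]; the separation is the new part. Up to logarithms, it is the largest separation possible in the episodic setting, because $\lambda^*(\eta,H)\le(H/\eta)\,m(\eta,\eta/H)$.

## 5 Related Works

### 5.1 Comparison with prior art

| Work | Data | Uncertainty sets | Type of result |
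|---|---|---|---|
| [6] | Partial coverage | KL | Upper and lower bounds |
| [7] | Partial coverage | General algorithm; tabular rates for TV and KL | Upper bounds quadratic in $S$ |
| [1] | Partial coverage | TV, $\chi^2$, KL | Upper bounds |
| [8, 9, 10] | Generative model | TV, $\chi^2$, $L_p$, KL | Bounds specific to each set |
| Theorem 3 | Both | Arbitrary, with known links | Two-sided relation, episodic, under (2) |

Without mismatch, the optimal generative rate [11] becomes the optimal offline rate [3] when $SA$ is replaced by $SC^{\pi^*}$. That agreement comes from separate analyses. The TV and $\chi^2$ bounds of [8] extend to offline data under uniform coverage. We know of no earlier theorem relating the two minimax problems under single-policy coverage for general uncertainty sets.

From [1] and its non-robust predecessor [12], we take the idea that pessimism of order $1/N(s,a)$ can suffice even when the estimate is not an exact lower bound. Unlike those works, we subtract the penalty from the backup, and its numerator depends on the target accuracy.

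### 5.2 Other related works

Our quadratic changes of scale play the role of the total-variance argument of [11]. Sample reuse in the discounted case adapts the absorbing-state argument of [13]. Relating estimation to testing and to a Hellinger modulus follows Donoho and Liu [14]. The independent hidden bits in our lower bound follow Assouad's method, and the $f$-divergence duality is standard [15].

## 6 Conclusion and Discussions

For episodic robust MDPs with known links, under (2), the generative-model sample complexity determines the offline one up to logarithms, for every uncertainty model. The geometry of the mismatch enters only through a one-step test. Data scarcity is handled by the same form of penalty in every case.

**Limitations.** The minimax quantities range over all known links. The upper bounds cover identity links, but we claim no lower bound for that subclass, which may be easier. For the same reason, a generative bound must hold with links before Corollary 1 applies. For a general model, the optimal test need not be efficiently computable, and $\lambda$ must be supplied. Finally, our discounted upper bound needs monotone tests, so Theorem 3 for arbitrary discounted models remains open.

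## References

[1] Y. Wang, Z. Sun, S. Zou. A unified principle of pessimism for offline reinforcement learning under model mismatch. NeurIPS, 2024.

[2] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.

[3] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.

[4] G. Iyengar. Robust dynamic programming. Mathematics of Operations Research, 2005.

[5] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. Operations Research, 2005.

[6] L. Shi, Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. arXiv:2208.05767.

[7] J. Blanchet, M. Lu, T. Zhang, H. Zhong. Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.

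[8] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

[9] P. Clavier et al. Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. NeurIPS, 2024.

[10] Y. Wang, Z. Deng, N. D. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.

[11] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[12] Y. Wang, J. Xiong, S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. arXiv:2305.13289.

[13] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

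[14] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

[15] A. Ben-Tal et al. Robust solutions of optimization problems affected by uncertain probabilities. Management Science, 2013.

[16] C. de Boor. A Practical Guide to Splines. Springer, 1978.

[17] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. Annals of Probability, 1984.

## A Proofs of Section 4.1

*Proof of Theorem 1.* We suppress time indices. In the discounted case, we absorb $\gamma$ into $K_z$.

**Step 1: The votes at $\hat V$ are correct.** Call a majority vote correct if it accepts when $P_z\in\mathcal G$ and rejects when $P_z\in\mathcal B$. Condition on the counts. For fixed $X$, Hoeffding's inequality bounds the error probability by $e^{-k/8}$.

In the episodic case, $\hat V_{t+1}$ is independent of the outcomes and seeds at step $t$. At most $SAH^2/\eta$ votes are involved.

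In the discounted case, the update $\Phi$ is a monotone map on a finite grid. Hence $\hat V$ is its greatest fixed point, and it dominates every grid vector $V$ with $V\le\Phi V$. For a grid value $u$, replace coordinate $s$ of $\Phi$ by the constant $u$, and call the greatest fixed point $V^{s,u}$. This vector is independent of the outcomes and seeds at $s$.

For $u=\hat V(s)$, the vector $\hat V$ is a fixed point of the modified map, so $V^{s,u}\ge\hat V$. Then $(\Phi V^{s,u})(s)\ge u$, so $V^{s,u}\le\Phi V^{s,u}$. Therefore $V^{s,u}=\hat V$. It suffices to control the votes at $(s,a)$ for all $V^{s,u}$, and there are at most $2SAH^2/\eta^2$ of these.

We also need $n_z+1\ge N\mu(z)/(2k)$. This is trivial if $N\mu(z)\le2k$. Otherwise Chernoff's bound shows that it fails with probability at most $e^{-k/4}$. By a union bound, all these events hold together with probability at least $1-\delta$.

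**Step 2: Bounds on one backup.** Fix $z$ and drop its subscript. Put $W=K\hat V$, $c=c_z(W)$ and $X=W-c$. Then

$$\sigma(X+\eta X^2)\ge-\theta,\qquad\sigma(X-\eta X^2)\le3\theta.\tag{3}$$

For the first inequality, either $c=0$ and $X\ge0$, or $c$ was accepted and $P\notin\mathcal B$.

For the second, if $c+\theta>\max W$, then $X\le\theta$. Otherwise $c+\theta$ was rejected, so $\sigma(X'-\eta X'^2)<\theta$ for $X'=X-\theta$. The claim follows because $x-\eta x^2$ is $3/2$-Lipschitz on $[-1,1]$.

Let $\psi_+(v)=v+2\eta v^2$ and $\psi_-(v)=v-\eta v^2$. Expanding around $c$ gives

$$\psi_+(W)\ge\psi_+(c)+(1+4\eta c)(X+\eta X^2),$$

$$\psi_-(W)\le\psi_-(c)+(1-2\eta c)(X-\eta X^2).$$

Jensen's inequality gives $K\psi_+(\hat V)\ge\psi_+(W)$ and $K\psi_-(\hat V)\le\psi_-(W)$. This remains valid with discounting, since $\psi_\pm(0)=0$. Thus (3) yields

$$\sigma(K\psi_+(\hat V))\ge\psi_+(c)-2\theta,\qquad\sigma(K\psi_-(\hat V))\le\psi_-(c)+3\theta.\tag{4}$$

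**Step 3: The learned policy.** Since $c\le\max W$, the reward normalization gives $r+c\le1$. On $[0,1]$, the slope of $\psi_+$ lies in $[1,1+4\eta]$. At $a=\hat\pi(s)$, we therefore have

$$\psi_+(\hat V(s))\le\big((1+4\eta)r+\psi_+(c)-2\theta\big)_+\le(1+4\eta)r+\sigma(K\psi_+(\hat V)).$$

Also $\psi_+(r_{H+1})\le(1+4\eta)r_{H+1}$. Iterating the monotone Bellman operator of $\hat\pi$ gives $\psi_+(\hat V)\le(1+4\eta)V^{\hat\pi}$. Hence $\hat V\le V^{\hat\pi}+4\eta$.

**Step 4: The comparator.** Rounding loses at most $\eta/H\le\theta$, so $\hat V(s)\ge(r+c-3\theta)_+$ for every action. The slope of $\psi_-$ lies in $[1-2\eta,1]$. By (4),

$$\psi_-(\hat V(s))\ge(1-2\eta)r+\sigma(K\psi_-(\hat V))-6\theta.$$

Choose $Q_z$ attaining this $\sigma$ at each $z$. Unroll the inequality along $(\pi,Q)$, using $\psi_-(r_{H+1})\ge(1-2\eta)r_{H+1}$. The value of $\pi$ under $Q$ is at least its robust value. Together with Step 3, this gives

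$$V^\pi(\rho)-V^{\hat\pi}(\rho)\le6\eta+6\,\mathbb E^{\pi,Q}\sum_t\theta_{z_t}.$$

By Step 1, the expectation is at most $\eta+2\eta k\lambda\Lambda(\pi)/N$. This proves the offline bound.

With a generative model, use batches of size $m(\eta,\eta/H)$, or $m^\uparrow(\eta,\eta/H)$ in the discounted case, and set every $\theta_z=\eta/H$. The same argument gives a gap of at most $12\eta$. ∎

## B Proofs of Section 4.2

We prove Theorem 2. There is nothing to prove if $m(\eta,\theta)=0$. Otherwise, fix any integer $n\ge0$ with $k_0n<m(\eta,\theta)$.

**Lemma 1.** *There exist $X$, $\tau\in[\theta,1]$, and finitely supported priors $\Pi^+$ on $\{P\in\mathcal G:\sigma_P(X)\in[\tau,2\tau]\}$ and $\Pi^-$ on $\mathcal B$, whose $n$-sample mixtures $\nu^\pm$ satisfy $\sum\min(\nu^+,\nu^-)\ge1/4$.*

*Proof.* Choose $X$ that admits no test with $k_0n$ samples. On $\mathcal G$ we have $\theta\le\sigma_P(X)\le1$. Split $\mathcal G$ into at most $H/\eta$ classes by the dyadic range of this value.

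Suppose each class could be tested against $\mathcal B$ with $n$ samples. A majority over $k_0$ batches would reduce each error to $\eta/(4H)$. Accepting when any class accepts would then give a valid test, a contradiction.

So for some class, every test has worst-case error sum above $1/4$. The error sum is affine in the test and in the pair of priors, and the tests form the compact convex set $[0,1]^{\mathcal O^n}$. The minimax theorem gives priors whose least error sum is at least $1/4$. That least sum equals $\sum\min(\nu^+,\nu^-)$. ∎

**Construction.** Set

$$\beta=2^{-12},\qquad\eta'=\frac{\beta\eta}{16\cdot1200^2\log(eH)},$$

$$T=\max\{1,\lfloor\eta'/\tau\rfloor\},\qquad p=\min\{1,\eta'/\tau\},\qquad\ell=600\lceil\sqrt T\rceil.$$

Then $T\le H$ and $\eta'/2\le pT\tau\le\eta'$.

At step $t\le T+1$, the states are a zero-reward absorbing sink and the $16\ell$ points of the circle

$$\mathcal X_t=(\mathbb Z+t/2)\bmod16\ell.$$

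Any further states are unreachable. With probability $p$ the initial state is uniform on $\mathcal X_1$, and otherwise it is the sink. After step $T+1$ the process enters the sink.

To *move to* a real number $y$ means to enter $x'\in\mathcal X_{t+1}$ with the spline weights of Lemma 5. The expectation of a function $F$ is then $\mathsf BF(y)$. For $x\in\mathcal X_t$,

$$\mathsf BF(x)=\mathsf AF(x):=\tfrac12F(x-\tfrac12)+\tfrac12F(x+\tfrac12).$$

Call $(t,x)$ *hard* if $t\le T$ and $x\in[-\ell,\ell)$. There are $M=2\ell T\ge1200$ hard nodes. At a hard node, actions 1 and 2 both move to $x+\ell X(o)$.

Independently for each hard node, draw $P^+\sim\Pi^+$, $P^-\sim\Pi^-$ and a uniform bit. The bit decides which of the two actions has law $P^+$; call that action *good*. The other has law $P^-$. Every remaining action on the circle at steps $t\le T$ moves to $x$. All remaining nominal laws equal one fixed element of $\mathcal N$.

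Let $\phi$ be $16\ell$-periodic with $\phi(0)=0$. Its derivative is $1$ on $[-3\ell,3\ell]$, is $-1$ on $[5\ell,11\ell]$, and is linear in between. Then $|\phi|\le4\ell$ and $|\phi-\mathsf A\phi|\le1/(8\ell)$.

On the circle, use raw rewards $\phi-\mathsf A\phi$ at steps $t\le T$ and $\phi$ at step $T+1$. Add $1/(8\ell)$ and $4\ell$ respectively, and divide by $9\ell$. The resulting rewards are admissible, and value differences are raw differences divided by $9\ell$.

**Lemma 2.** *Always choosing the good action is optimal. If a policy chooses it with probability $w_t(x)$, and the average of $1-w$ over the hard nodes is at least $1/256$, then its suboptimality is at least $\eta'/73728$.*

*Proof.* Work with raw rewards. For any $w$ with values in $[0,1]$, define $F^w_{T+1}=\phi$ and

$$F^w_t=\phi-\mathsf A\phi+\mathsf AF^w_{t+1}+g^w_t.$$

Here $g^w_t=0$ away from the hard nodes. At a hard node,

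$$g^w_t(x)=w_t(x)\,\sigma_{P^+}(Y),\qquad Y=\mathsf BF^w_{t+1}(x+\ell X)-\mathsf BF^w_{t+1}(x).$$

We claim, by backward induction, that every hard node satisfies

$$(1-2\beta)\ell\,\sigma_{P^+}(X)\le\sigma_{P^+}(Y)\le(1+2\beta)\ell\,\sigma_{P^+}(X),\qquad\sigma_{P^-}(Y)\le0.\tag{5}$$

Assume (5) after step $t$. Then $0\le g^w_{t'}\le4\ell\tau$ for $t'>t$, and

$$u:=F^w_{t+1}-\phi=\sum_{j=0}^{T-t-1}\mathsf A^jg^w_{t+1+j}.$$

Lemma 6 gives

$$\|\nabla u\|_\infty\le16\ell\tau\sqrt T,\qquad\frac\ell2\|\nabla^2u\|_\infty\le16\ell^2\tau\log(eT).$$

If $T\ge2$, then $T\tau\le\eta'$ and $\ell^2\le1200^2T$, so both left sides are at most $\beta\eta$. If $T=1$, then $u=0$.

On $[-2\ell,2\ell]$ we have $\mathsf B\phi(y)=y$. Taylor's formula for $\mathsf Bu$ at $x$, with Lemma 5, therefore gives

$$Y/\ell=aX+Z,\qquad|a-1|\le\beta,\qquad|Z|\le\beta\eta X^2,$$

where $a$ does not depend on the outcome.

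Every $Q\in\mathcal U(P^+)$ satisfies $\eta QX^2\le QX$. Thus $QY/\ell$ lies between $(1-2\beta)QX$ and $(1+2\beta)QX$. Minimizing over $Q$ proves the first part of (5).

Some $Q\in\mathcal U(P^-)$ satisfies $QX\le-\eta QX^2$. For this $Q$, we have $QY/\ell\le(\beta-a)\eta QX^2\le0$. This completes the induction.

By (5), the function $F^1$ obtained from $w\equiv1$ solves the Bellman optimality equation, and the good actions attain the maximum. By (5) and monotonicity, backward induction also shows that a policy with good-action probabilities $w$ has value at most $F^w$.

At each hard node, (5) and $\sigma_{P^+}(X)\in[\tau,2\tau]$ give

$$g^1-g^w\ge\ell\,\sigma_{P^+}(X)\big[(1-w)-2\beta(1+w)\big]\ge\ell\tau(1-w-8\beta).$$

The operator $\mathsf A$ preserves uniform averages. Hence the average of $F^1_1-F^w_1$ is at least

$$\frac M{16\ell}\,\ell\tau\Big(\frac1{256}-8\beta\Big)=\frac{\ell T\tau}{4096}.$$

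Multiply by $p/(9\ell)$ and use $pT\tau\ge\eta'/2$. ∎

*Proof of Theorem 2.* **Step 1: The learner makes many mistakes.** Call a hard node *poor* if actions 1 and 2 each have at most $n$ samples. With $n$ generative samples, all hard nodes are poor.

Offline, give each of these actions mass $\mu_0$, and suppose that

$$N\mu_0\le(n+1)/32.\tag{6}$$

Their expected total count is at most $M(n+1)/16$. By Markov's inequality, at least $M/2$ nodes are poor with probability at least $7/8$. The counts are independent of the hidden laws. Condition on such counts, and give the learner extra samples so that both actions at every poor node have exactly $n$.

Depending on its bit, the data at a poor node have law $\nu^+\otimes\nu^-$ or $\nu^-\otimes\nu^+$. Both dominate $\nu\otimes\nu$, where $\nu=\min(\nu^+,\nu^-)$. This common component has mass at least $1/16$. Generate the data so that they come from it with probability equal to its mass, independently across nodes, and call such nodes *blind*.

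Given all data, the blind set and the learner's randomness, the bits at blind nodes are independent and uniform. At each blind node, at least one value of the bit makes $w\le1/2$. So the number of nodes with $w\le1/2$ stochastically dominates $\mathrm{Bin}(M/2,1/32)$. It is at least $M/128$ except with probability $e^{-M/512}<1/8$.

Lemma 2 thus applies with probability at least $3/4$ under the prior, and hence on some fixed instance. Choose $c_1$ so that $\epsilon<\eta'/(8\cdot73728)$. Then the learner fails.

**Step 2: Coverage.** Take $\mu_0=2pT/(\Lambda H)\le2/\Lambda$. At each step, give action 1 mass $2/\Lambda$ at every other state in use, and put the remaining mass on the sink. Condition (2) makes this possible.

Let $\pi^*$ choose the good action at hard nodes and action 1 elsewhere. Under every $Q$, its expected number of visits to hard nodes is at most $pT$. Hence

$$\Lambda(\pi^*)\le\frac1H\Big(\frac{pT}{\mu_0}+\frac{H\Lambda}2\Big)=\Lambda.$$

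Since $pT\le\eta/\theta$, condition (6) holds whenever $N\le(n+1)\Lambda\theta H/(64\eta)$.

For clipped concentrability, instead give actions 1 and 2 mass $\mu_0=1/(SC)$ at every state, with the remainder on the sink. Then $C^{\pi^*}\le C$, and (6) reads $N\le SC(n+1)/32$.

Taking $n=\lceil m(\eta,\theta)/k_0\rceil-1$ proves the three episodic bounds. If $m(\eta,\theta)=\infty$, let $n\to\infty$.

**Step 3: Discounting.** Use the pairs $(t,x)$ as states, together with the sink and an absorbing goal. Only the goal pays a reward, namely $1/H$ per step.

Choose positive numbers $b_t\ge\max r_t$ with $\sum_{t\le T+1}b_t=1$. At $(t,x)$, the link stops with probability $b_t/\sum_{j\ge t}b_j$, and otherwise follows the episodic link. On stopping, it enters the goal with probability $\gamma^{T+1-t}r_t(x)/b_t$, and the sink otherwise.

The stopping step has law $(b_t)$, whatever the actions and outcomes. So, under every policy and every $Q$, the discounted value is $\gamma^{T+1}$ times the episodic value. Moreover, $\gamma^{T+1}\ge1/8$. The instance has $O(H^{3/2})$ states, and Steps 1 and 2 apply with one distribution $\mu$ over all of them. ∎

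## C Proofs of Section 4.3

*Proof of Theorem 3.* **Upper bound.** Let $\eta=\epsilon/24$ and $\epsilon_1=c_1\eta/(4\log(eH))$. The quantity $\lambda^*$ is either zero or at least one, so Theorem 1 gives $N_{\rm off}\le O(\iota)\Lambda\lambda^*(\eta,H)$. We bound each term in the definition of $\lambda^*$.

If $\eta/H\le\theta\le\eta$, take $h=\lceil\eta/\theta\rceil\le H$. Then $\theta\ge\eta/h$ and $\theta H/\eta\le2H/h$. Theorem 2 at horizon $h$ gives

$$\frac{\theta H}\eta\,m(\eta,\theta)\le O(\iota)\,\frac Hh\,n_{\rm gen}(\epsilon_1,h).$$

If $\eta<\theta\le1$, take $p=\eta/\theta$. Since $X^2\le1$, both hypotheses for $(\eta,\theta)$ are contained in those for $(\theta/4,\theta/4)$. Theorem 2 at horizon one gives

$$\frac{\theta H}\eta\,m(\eta,\theta)\le\frac Hp\,m(\theta/4,\theta/4)\le O(\iota)\,\frac Hp\,n_{\rm gen}(\epsilon_1/p,1).$$

Thus $\lambda^*(\eta,H)\le O(\iota)\,\mathcal E(\epsilon_1,H)$, and $\epsilon_1\ge\epsilon/L$.

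**Lower bound.** Let $\eta=\epsilon\log(eH)/c_1$, so that $12\eta\le L\epsilon$. If $12\eta\ge1$, the claimed lower bound is zero. Otherwise Theorem 2 gives $N_{\rm off}\ge\Lambda\lambda^*(\eta,H)/O(\iota)$.

The terms of $\mathcal E(12\eta,H)$ with $p\le12\eta$ vanish. For the others, put $\theta=\eta/(ph)\ge\eta/H$. Theorem 1 and the monotonicity of $m$ give

$$\frac H{ph}\,n_{\rm gen}(12\eta/p,h)\le O(\iota)\,\frac{\theta H}\eta\,m(\eta/p,\theta)\le O(\iota)\,\lambda^*(\eta,H).$$

Taking the supremum completes the proof. ∎

## D Proofs of Section 4.4

**Lemma 3.** *For the balls of Theorem 4, any $X\in[-1,1]^{\mathcal O}$ and any $\zeta\in(0,1]$, there is a set $G$ of at most $36/\zeta^2$ vectors such that, for all $P$,*

$$\sigma_P(X)-\zeta\le\max_{g\in G}Pg\le\sigma_P(X).$$

*Proof.* Let $J_P(\alpha)=\min_{Q\in\Delta(\mathcal O)}[QX+\alpha D(Q,P)]$. Since $D(P,P)=0<R$, Lagrange duality gives

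$$\sigma_P(X)=\sup_{\alpha>0}\,[J_P(\alpha)-\alpha R].$$

The function $J_P$ is nondecreasing, with values in $[-1,1]$. We may therefore restrict to $\alpha R\le2$ and round $\alpha R$ up to a multiple of $\zeta/2$. This loses at most $\zeta/2$ and leaves at most $6/\zeta$ values of $\alpha$.

For transport costs, $J_P(\alpha)=\sum_oP(o)\min_{o'}[X(o')+\alpha\,\mathrm{cost}(o,o')]$. This is linear in $P$, which proves the claim.

For an $f$-divergence, we may minimize over all $Q\ge0$ after adding the penalty $|1-\sum_oQ(o)|$. Indeed, moving coordinates of $Q$ toward $P$ until the mass is one does not increase $D$, and it changes $QX$ by at most the penalty. The minimax theorem then gives

$$J_P(\alpha)=\max_{|b|\le1}\Big\{b+\sum_o\inf_{q\ge0}\big[q(X(o)-b)+\alpha P(o)f(q/P(o))\big]\Big\}.$$

For every real $b$, the expression in braces is at most $J_P(\alpha)$. The sum is nonincreasing in $b$, and it equals $-\infty$ for $b>b_0:=\min X+\alpha f_\infty$. For $b<b_0$ it is linear in $P$, with finite coefficients $\inf_{u\ge0}[u(X(o)-b)+\alpha f(u)]$.

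Round the optimal $b$ strictly down to a multiple of $\zeta/2$. The result lies below $b_0$, loses at most $\zeta/2$, and takes at most $6/\zeta$ values. ∎

Write $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ and $m_0=m(\eta/24,\eta/(24H))$. We may assume $m_0<\infty$, since the bound (7) below is otherwise trivial.

**Lemma 4.** *Let $\mathcal N$ be convex, $X\in[-1,1]^{\mathcal O}$, $\theta\in[\eta/H,1]$ and $Z=\eta X^2+\theta$. Suppose $a,b\in[-1,1]$, $b-a\ge1/2$, and*

$$\sigma_P(X-bZ)\ge0\ge\sigma_{P'}(X-aZ).$$

*Then $40\,m_0\,d(P,P')^2\ge\theta H/\eta$.*

*Proof.* For $\omega\in[0,\pi/2]$, let $P_\omega=P\cos^2\omega+P'\sin^2\omega$. By Cauchy–Schwarz, $(\sqrt P+\sqrt{P'})\sin\omega\cos\omega\le\sqrt{P_\omega}$ entrywise. It follows that $\sqrt{P_\omega}$ moves with speed at most $d(P,P')$. Divide the interval into $q=\lfloor\sqrt{\theta H/\eta}\rfloor$ equal pieces. Consecutive laws are then within distance $\pi d(P,P')/(2q)$.

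For each law, the continuous, strictly decreasing map $v\mapsto\sigma(X-vZ)$ has one root. The root is at least $b$ for $P$ and at most $a$ for $P'$. Clip the roots to $[a,b]$. For some consecutive laws $P_1,P_2$, the clipped root drops by at least $1/(2q)$.

Let $v_0$ be the midpoint of these two clipped roots, and set $X'=(X-v_0Z)/(3q)$. Then

$$\sigma_{P_1}\Big(X'-\frac Z{12q^2}\Big)\ge0\ge\sigma_{P_2}\Big(X'+\frac Z{12q^2}\Big).$$

Since $|X-v_0Z|\le\frac54|X|+\theta$, we have $|X'|\le1$ and $\eta X'^2\le Z/q^2$. Also $\eta/H\le Z/q^2$. Hence

$$\frac Z{12q^2}\ge\frac\eta{24}X'^2+\frac\eta{24H}.$$

So $P_1$ and $P_2$ lie in opposite hypotheses of the test defining $m_0$. Their $m_0$-fold products therefore have total variation distance at least $1/2$. That distance is at most $\sqrt{m_0}\,d(P_1,P_2)$. Thus

$$m_0\,d(P,P')^2\ge\frac{q^2}{\pi^2}\ge\frac{\theta H}{4\pi^2\eta}.\qquad∎$$

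*Proof of Theorem 4.* The plug-in test is monotone. Fix $X$ and $\theta\in[\eta/H,1]$, and take $G$ from Lemma 3 with $\zeta=\theta/2$. Then $|G|\le144H^2/\eta^2$.

If $P\in\mathcal G$, an error places $\hat P$ in the closed convex set $\{P':\max_gP'g\le0\}$. Every $P'$ in this set has $\sigma_{P'}(X-Z/2)\le0$. Lemma 4 applies with $(a,b)=(1/2,1)$.

If $P\in\mathcal B$, an error places $\hat P$ in one of the sets $\{P':P'g\ge-\theta/2\}$. On each of them, $\sigma_{P'}(X+Z/2)\ge0$. Lemma 4 applies with the two laws exchanged and $(a,b)=(-1,-1/2)$.

By Lemma 7 and a union bound, the error probability is at most $1/4$ once the sample size is at least

$$x=80\log(24H/\eta)\,\frac{m_0\eta}{\theta H}.$$

If $x<1$, no pair as in Lemma 4 exists, because $d^2\le2$. The test then never errs, even with no samples and $\hat P$ set to the uniform law. In either case, $m^\uparrow(\eta,\theta)\le2x$. Hence

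$$m^\uparrow(\eta,\eta/H)\le\lambda^\uparrow(\eta,H)\le160\log(24H/\eta)\;m\Big(\frac\eta{24},\frac\eta{24H}\Big).\tag{7}$$

For the upper bound, apply Theorem 1 with $\eta=\epsilon/24$ and $\lambda$ equal to the right side of (7). Theorem 2 bounds this $\lambda$ by $O(\iota^2)\,n_{\rm gen}(\epsilon/L,H)$.

For the lower bound, let $\eta=24\epsilon\log(eH)/c_1$. As before, $12\eta\le L\epsilon$, and we may assume $12\eta<1$. Theorem 1 and (7) give $n_{\rm gen}(12\eta,H)\le O(\iota^2)\,m_0$. Theorem 2 gives $N_{\rm off}(\epsilon,H,\Lambda)\ge\Lambda m_0/O(\iota)$.

The clipped version follows in the same way from (1) and the last statement of Theorem 2. ∎

*Proof of Theorem 5.* Here $\mathcal U(P)$ consists of all laws supported on $\operatorname{supp}P$. On $\mathcal G$, the vector $X$ is positive throughout the support. On $\mathcal B$, it is negative at some outcome of probability at least $p_{\min}$. Accepting when no sampled value of $X$ is negative is a monotone test. It gives $m^\uparrow\le2/p_{\min}$ and $\lambda^\uparrow\le2H/(\eta p_{\min})$.

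Conversely, let $X(o_1)=1$ and $X=-1$ elsewhere. For $\theta=3/4$, we have $\delta_{o_1}\in\mathcal G$ and $(1-p_{\min})\delta_{o_1}+p_{\min}\delta_{o_2}\in\mathcal B$. Their $n$-fold products are within total variation distance $np_{\min}$. Hence $m(\eta,3/4)\ge1/(2p_{\min})$.

Theorem 1, and Theorem 2 with $\theta=3/4$, now give both rates. ∎

## E Auxiliary Lemmas

For a periodic function $F$ on a translate of $\mathbb Z$, let $\nabla F(x)=F(x+\frac12)-F(x-\frac12)$.

**Lemma 5** (Quadratic splines [16]). *Let $B$ be the density of a sum of three independent uniform variables on $[-\frac12,\frac12]$. Define $\mathsf BF(y)=\sum_xB(y-x)F(x)$, summing over the lattice.*

1. *The weights are nonnegative, sum to one, vanish for $|y-x|\ge3/2$, and reproduce affine functions.*
2. *We have $B(\pm1/2)=1/2$.*
3. *The derivative $(\mathsf BF)'$ is the piecewise linear interpolant of $\nabla F$. In particular, it is bounded by $\|\nabla F\|_\infty$ and is $\|\nabla^2F\|_\infty$-Lipschitz.*

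**Lemma 6.** *For $j\ge0$,*

$$\|\nabla\mathsf A^jF\|_\infty\le\frac{2\|F\|_\infty}{\sqrt{j+1}},\qquad\|\nabla^2\mathsf A^jF\|_\infty\le\frac{8\|F\|_\infty}{j+1}.$$

*Proof.* The operator $\mathsf A^j$ is convolution with the weights $2^{-j}\binom ji$. These are unimodal and at most $(j+1)^{-1/2}$. Their successive differences therefore have $\ell_1$ norm at most $2(j+1)^{-1/2}$, which proves the first bound. For the second, apply the first bound to both factors of

$$\nabla^2\mathsf A^j=(\nabla\mathsf A^{\lfloor j/2\rfloor})(\nabla\mathsf A^{\lceil j/2\rceil}).\qquad∎$$

**Lemma 7** (Csiszár [17]). *Let $\hat P$ be the empirical law of $n\ge1$ i.i.d. samples from $P$, and let $\mathcal C\subseteq\Delta(\mathcal O)$ be closed and convex. Then*

$$\Pr(\hat P\in\mathcal C)\le\exp\Big(-n\inf_{P'\in\mathcal C}\mathrm{KL}(P'\|P)\Big)\le\exp\Big(-n\inf_{P'\in\mathcal C}d(P',P)^2\Big).$$

The second inequality is the standard bound $\mathrm{KL}\ge d^2$.
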